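# Layered RandUCB: Exact Minimax Rates for Linear Bandits with Changing Arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** RandUCB (Vaswani, Mehrabian, Durand and Kveton, 2020) multiplies the confidence width of a UCB algorithm by a random scalar. On a fixed set of arms in $\mathbb R^d$, its regret is $O(d\sqrt T\ln T)$. We add a second random choice, which assigns each round to a layer of data. The resulting algorithm does not need the horizon and allows the arms to change. Let $\ell=\min\{d,1+\ln K\}$, where $K\le\infty$ bounds the number of arms per round. The regret is $O(\sqrt{\ell dT})$ when the arm sets are fixed or i.i.d. from an unknown distribution. It is $O(\sqrt{\ell dT\ln(1+T/(\ell d))})$ when they are chosen by an oblivious adversary. Both rates are minimax optimal up to constants. The first removes the logarithm of $T$ from the best earlier bounds, and the second closes the gap left by Li, Wang and Zhou (2019). We also give versions for generalized linear bandits whose leading terms scale with the slope of the link at the optimal arm.

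## 1 Introduction

In a *linear bandit*, a learner repeatedly picks an *arm*, described by a feature vector in $\mathbb R^d$, and observes a noisy *reward*. The mean reward is the inner product of the features with an unknown parameter. In a *generalized linear bandit*, this inner product passes through a known link function. The learner's *regret* is the expected reward lost by not always picking the best available arm.

In applications such as recommendation, the available arms change from round to round. They may be drawn i.i.d. from an unknown distribution. More generally, they may form an arbitrary sequence that does not react to the learner, in which case they are called *oblivious*.

### 1.1 Classic exploration strategies

The optimistic algorithm OFUL has regret $O(d\sqrt T\ln T)$ (Abbasi-Yadkori et al., 2011). For a fixed arm set, the logarithm of $T$ can be removed. Exponential weights gives $O(\sqrt{dT\ln K})$ (Bubeck et al., 2012), and phased elimination gives $O(d\sqrt T)$ (Wang, 2026).

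For oblivious sets of $K$ arms, SupLinRel and SupLinUCB split the data into layers so that the arms in a layer do not depend on that layer's rewards (Auer, 2002; Chu et al., 2011). The sharpest version has regret $O(\sqrt{dT\ln K\ln T})\cdot\mathrm{poly}(\ln\ln(KT))$, against a lower bound of $\Omega(\sqrt{dT\ln K\ln(T/d)})$ (Li et al., 2019). These are still the bounds listed by Jin (2026).

For i.i.d. sets with a *known* distribution, Ito (2024) obtains $O(\sqrt{dT\ln K})$. For an unknown distribution, Hanna et al. (2023) obtain $O(d\sqrt{T\ln T})$. Reductions to regression pay a factor $\sqrt K$ in place of $\sqrt{\ln K}$ (Foster and Rakhlin, 2020; Simchi-Levi and Xu, 2022).

### 1.2 Randomized exploration strategies

Vaswani et al. (2020, Theorem 3) prove that RandUCB has regret $O(p^{-1}d\sqrt T\ln T)$ on a fixed arm set. Here $p$ is the probability that the random multiplier exceeds the confidence radius. Feel-Good Thompson sampling attains $O(d\sqrt{T\ln T})$ with changing sets (Zhang, 2022).

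The analysis closest to ours is that of Gopalan (2026), who obtains $O(d\sqrt T)$ on a fixed arm set by Gaussian sampling in stages of doubling length. Each stage uses the estimate from the previous stage, and the error of that estimate is compared with the injected perturbation.

## 2 Our Contribution

We introduce *layered RandUCB* (Section 3) and bound its regret for linear bandits (Theorem 1). A single tuning achieves all the rates below for a given $K$, without knowing $T$ or how the sets are generated. Constant factors are omitted.

| Arm sets | Best earlier bound known to us | Layered RandUCB |
|---|---|---|
| i.i.d., unknown law, $K$ arms | $\sqrt{dT\ln K\ln T}\,\mathrm{poly}(\ln\ln KT)$ | $\sqrt{dT\ln K}$ |
| i.i.d., unknown law, any size | $d\sqrt{T\ln T}$ | $d\sqrt T$ |
| oblivious, $K$ arms | $\sqrt{dT\ln K\ln T}\,\mathrm{poly}(\ln\ln KT)$ | $\sqrt{dT\ln K\ln(1+T/d)}$ |
| oblivious, any size | $d\sqrt{T\ln T}$ | $d\sqrt{T\ln(1+T/d^2)}$ |

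The first three rows are new, and each matches a lower bound. For a fixed arm set, Theorem 1 improves the bound of Vaswani et al. by a factor of order $\sqrt{d/\ell}\,\ln T$. In that case it recovers rates already known for other algorithms.

For generalized linear bandits (Section 4.2), Theorem 2 improves the leading term of the best bounds we know, both for finitely and for infinitely many arms.

**Sources of the ideas.** Separating the data into layers is due to Auer (2002). Comparing true and estimated gaps within a constant factor appears in Simchi-Levi and Xu (2022). Our error functional $\varepsilon$ in Appendix A, and the idea of charging it to the algorithm's own perturbation, have close counterparts in Gopalan (2026). We add three ingredients:

- Random layers that run concurrently, so that all layers can be compared on the same arm set in the same round.
- A tail condition on the scalar multiplier, which avoids union bounds over rounds and layers.
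- A self-bounding form of the elliptical potential argument for i.i.d. arm sets.

## 3 The Layered RandUCB Meta-Algorithm

In round $t$, the learner sees a nonempty compact subset $\mathcal A_t$ of the unit ball, pulls $X_t\in\mathcal A_t$, and receives $Y_t$. The reward is drawn afresh from a distribution determined by the round and the arm. The sequence $(\mathcal A_t)$ is always assumed oblivious, that is, independent of the learner's randomness and of the reward noise.

The learner knows a number $\ell\in[1,d]$ such that each $\mathcal A_t$ lies in a union of $N$ subspaces of dimension at most $r$, with $r+\ln N\le\ell$. The choice $\ell=d$ is always valid. With at most $K$ arms per round, $\ell=\min\{d,1+\ln K\}$ is valid.

The algorithm stores each observation in one of the layers $j=1,2,\dots$. At the start of round $t$, layer $j$ has an estimate $\hat\theta_{j,t}$ of the unknown parameter $\theta^\star$, fitted to its own observations. It also has a Gram matrix and an associated width,
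$$
M_{j,t}=\Lambda_t+\sum_{s<t:\,J_s=j}X_sX_s^{\mathsf T},\qquad \|x\|_{j,t}=\|x\|_{M_{j,t}^{-1}},
$$
where $\Lambda_t\succ0$ is a regularizer and $\|x\|_M=\sqrt{x^{\mathsf T}Mx}$. Round $t$ has three steps.

1. Independently draw a layer $J_t$ with $\mathbf P(J_t=j)=2^{-j}$, and a multiplier $Z_t$ distributed as $Z$.
2. With $j=J_t$, pull
$$
X_t\in\arg\max_{x\in\mathcal A_t}\big\{\langle x,\hat\theta_{j+1,t}\rangle+Z_t\|x\|_{j,t}\big\}.\tag{1}
$$
3. Store $(X_t,Y_t)$ in layer $j$.

Ties are broken by a fixed measurable rule.

### 3.1 The sampling distribution

Define the normalized error of layer $j$ on the current arms by
$$
\xi_{j,t}=\sup_{x\in\mathcal A_t}\frac{|\langle x,\hat\theta_{j,t}-\theta^\star\rangle|}{\|x\|_{j,t}},\qquad\text{with } 0/0=0.
$$
Let $\mathcal G_j$ contain all randomness except the reward noise of layers $1,\dots,j$; Appendix A gives the formal definition. We choose $Z$ and a scale $b>0$ so that, for all $j$, $t$ and $z\ge0$,
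$$
Z\ge2b\qquad\text{and}\qquad \mathbf E\big[\xi_{j,t}^2\,\mathbf 1\{4\xi_{j,t}>z\}\mid\mathcal G_j\big]\le b^2\,\mathbf P(Z>z).\tag{2}
$$
Thus $Z$ has a slightly heavier tail than the error. There is no confidence level to choose.

### 3.2 Algorithmic decisions

**Using the next layer's estimate.** Rule (1) takes the width from layer $j$ and the estimate from the sparser layer $j+1$. The arms in layer $j$ therefore never depend on its own rewards, and fixed-design concentration applies.

**Geometric layers.** Layer $j+1$ has about half the data of layer $j$, so its errors are about $\sqrt2$ times larger. We will show that at most half of its error passes to layer $j$. Since $\sqrt2/2<1$, all the layers together cost only a constant factor.

## 4 Structured Bandits

### 4.1 Linear bandits

Assume that $\|\theta^\star\|\le1$ and $Y_t=\langle X_t,\theta^\star\rangle+\eta_t$, where the noise is centered and 1-sub-Gaussian. This includes rewards in $[0,1]$. The regret is
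$$
R(T)=\sum_{t\le T}\mathbf E\max_{x\in\mathcal A_t}\langle x-X_t,\theta^\star\rangle .
$$

#### 4.1.1 Instantiating layered RandUCB

We take
$$
\Lambda_t=\ell I,\qquad \hat\theta_{j,t}=M_{j,t}^{-1}\sum_{s<t:\,J_s=j}Y_sX_s,\qquad Z=12\sqrt{\ell+E},
$$
where $E$ is exponential with mean 2. As in RandUCB, a round costs one index maximization and one rank-one update. The expected number of nonempty layers is $O(\ln t)$.

#### 4.1.2 Regret of layered RandUCB for linear bandits

**Theorem 1.** *For every $T\ge1$, the following hold.*

*(a) For any oblivious sequence of arm sets,*
$$
R(T)\le610\sqrt{\ell dT\log_2\Big(1+\frac{T}{\ell d}\Big)}.
$$

*(b) If the arm sets are fixed or i.i.d., then also*
$$
R(T)\le8000\sqrt{\ell dT}.
$$

*Proof.* We verify (2) with $b=6\sqrt\ell$, and then apply the generic bound of Appendix A.

Fix $j$ and $t$, write $M=M_{j,t}$, and condition on $\mathcal G_j$. By Lemma 1, the set $\mathcal A_t$ and the arms in layer $j$ are then fixed, and the noises in layer $j$ are independent. So $W=M^{-1/2}\sum_{s<t:J_s=j}\eta_sX_s$ satisfies $\mathbf Ee^{\langle a,W\rangle}\le e^{\|a\|^2/2}$ for all $a\in\mathbb R^d$.

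Let $F$ be one of the $N$ subspaces covering $\mathcal A_t$, and let $P$ be the orthogonal projection onto $M^{-1/2}F$. Since $\hat\theta_{j,t}-\theta^\star=M^{-1/2}W-\ell M^{-1}\theta^\star$, every $x\in F$ satisfies
$$
|\langle x,\hat\theta_{j,t}-\theta^\star\rangle|\le(\|PW\|+\sqrt\ell)\,\|x\|_{j,t}.
$$
For an independent standard Gaussian vector $G$,
$$
\mathbf Ee^{\|PW\|^2/4}=\mathbf Ee^{\langle PG,W\rangle/\sqrt2}\le\mathbf Ee^{\|PG\|^2/4}\le2^{r/2}.
$$
Markov's inequality and a union bound over the subspaces give, for $y\ge0$,
$$
\mathbf P\big(\xi_{j,t}>3\sqrt{\ell+y}\mid\mathcal G_j\big)\le N2^{r/2}e^{-\ell-y}\le e^{-y}.
$$
The map $\xi\mapsto\xi^2\mathbf 1\{4\xi>z\}$ is nondecreasing on $[0,\infty)$, and $\ell+y\le2\ell e^{y/2}$. Hence
$$
\begin{aligned}
\mathbf E\big[\xi_{j,t}^2\mathbf 1\{4\xi_{j,t}>z\}\mid\mathcal G_j\big]
&\le\int_0^\infty9(\ell+y)\,\mathbf 1\{12\sqrt{\ell+y}>z\}\,e^{-y}\,dy\\
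&\le36\ell\int_0^\infty\mathbf 1\{12\sqrt{\ell+y}>z\}\,\tfrac12e^{-y/2}\,dy=b^2\,\mathbf P(Z>z).
\end{aligned}
$$
Also $Z\ge2b$, so (2) holds. Moreover, $\mathbf EZ^2=144(\ell+2)\le432\ell$.

The potential inequality (4) of Appendix A, with $s=1$, shows that every layer satisfies
$$
\sum_{t\le T:\,J_t=j}\|X_t\|_{j,t}^2\le d\log_2\Big(1+\frac{T}{\ell d}\Big).
$$
The two claims now follow from parts (a) and (b) of Theorem 3 with weights $\omega_t=1$. ∎

Neither bound can be improved by more than a constant factor in the worst case. For (a), Li et al. (2019, Theorem 2) show that every algorithm has regret $\Omega(\sqrt{dT\ln K\ln(T/d)})$ on some oblivious instance. Their result requires $K\le2^{d/2}$ and $T\ge d(\log_2K)^{1+c}$ for a constant $c>0$. For (b), Appendix C recalls the standard $\Omega(\sqrt{dT\min\{d,\ln K\}})$ lower bound. So for long horizons, oblivious sets are harder than i.i.d. sets by a factor of exactly order $\sqrt{\ln T}$.

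### 4.2 Generalized linear bandits

Now the mean reward of $x$ is $g(\langle x,\theta^\star\rangle)$ for a known increasing link $g$, and regret is measured in these means. We assume that $\|\theta^\star\|\le S$ for a known $S\ge1$, and that $T$ is known.

The rewards follow a nondegenerate natural exponential family supported in $[0,1]$. That is, at $z=\langle x,\theta^\star\rangle$ the reward has density $e^{yz-\psi(z)}$ with respect to a fixed measure, and $g=\psi'$. Logistic bandits are the main example. The variance is $g'(z)\le1/4$ and the third central moment is $g''(z)$, so $|g''|\le g'$. Define
$$
\kappa=\max_{|z|\le S}\frac1{g'(z)},\qquad
\nu=\frac1T\sum_{t\le T}\mathbf E\,g'\Big(\max_{x\in\mathcal A_t}\langle x,\theta^\star\rangle\Big),\qquad L=\ln(3ST).
$$

#### 4.2.1 Instantiating layered RandUCB

As in Sawarni et al. (2024) and Bae and Lee (2026), some rounds are spent on a pilot estimate. Let $V_t=S^{-2}I+\sum_sX_sX_s^{\mathsf T}$, summed over the pilot rounds before $t$. Let $\tilde\theta_t$ be the maximum likelihood estimate from those rounds over $\{\|\theta\|\le S\}$.

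There are two variants. The *online* variant sets $\tau(t)=t$. The *restarted* variant sets $\tau(t)=2^{\lfloor\log_2t\rfloor}$ and empties all layers whenever $t$ is a power of two. In both,
$$
\beta=50\kappa dL,\qquad \Lambda_t=\frac\ell\beta V_{\tau(t)},\qquad \rho=\frac{\sqrt\ell}{d}.
$$

Round $t$ is a pilot round if $\max_{x\in\mathcal A_t}\|x\|_{\Lambda_t^{-1}}>\rho$. In that case we pull an arm maximizing $\|x\|_{V_t^{-1}}$, and the meta-algorithm receives the dummy set $\{0\}$.

Otherwise, let $m_t=\max_{x\in\mathcal A_t}\langle x,\tilde\theta_{\tau(t)}\rangle$ and $h_t=g'(m_t-1)$. The meta-algorithm receives the pruned and rescaled set
$$
\big\{\sqrt{h_t}\,x:\ x\in\mathcal A_t,\ \langle x,\tilde\theta_{\tau(t)}\rangle\ge m_t-2\big\},
$$
and we pull the arm $X_t$ whose rescaled copy it selects.

Let $g_t$ equal $g$ on $I_t=[m_t-3,m_t+1]$ and continue along its tangent lines outside this interval. The estimate $\hat\theta_{j,t}$ solves
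$$
\sum_s\big(g_s(\langle X_s,\theta\rangle)-Y_s\big)X_s+\Lambda_t(\theta-\tilde\theta_{\tau(t)})=0,\tag{3}
$$
where $s$ ranges over the non-pilot rounds stored in layer $j$. The left side is the gradient of a strongly convex function, so there is exactly one solution.

Finally, $\mathbf P(Z>z)=\min\{1,(4b/z)^4\}$ with $b=C_0\sqrt\ell$, where $C_0$ is the universal constant of Lemma 5.

#### 4.2.2 Regret of layered RandUCB for generalized linear bandits

**Theorem 2.** *There is a universal constant $C$ such that the following hold.*

*(a) For oblivious arm sets, the online variant satisfies*
$$
R(T)\le C\sqrt{\nu\ell dTL}+C\kappa d^4\ell^{-2}L^2.
$$

*(b) For fixed or i.i.d. arm sets, the restarted variant satisfies*
$$
R(T)\le C\sqrt{\nu\ell dT}+C\kappa d^4\ell^{-2}L^2.
$$

The proof is in Appendix B. With $\ell=d$, part (b) reads $O(d\sqrt{\nu T}+\kappa d^2L^2)$. Its leading term has the order of the lower bound of Abeille et al. (2021) for logistic bandits. The leading term in Lee et al. (2024) and Zhang et al. (2025), who also allow adaptive sets, is $d\sqrt{\nu T}\ln T$.

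For oblivious sets of $K$ arms, Bae and Lee (2026) prove $\tilde O(\kappa\sqrt{dT}+\kappa^{2.5}d^{2.5})$ for logistic bandits. Part (a) replaces the factor $\kappa$ in the leading term, which is exponential in $S$, by $\sqrt\nu\le1/2$. Our lower-order term is better in $\kappa$ but worse in $d$.

## 5 Conclusion

Randomizing both the multiplier and the assignment of data gives a UCB-type rule with optimal worst-case regret for i.i.d. and for oblivious arm sets. The results concern the layered algorithm and do not sharpen the bound for the original RandUCB. Obliviousness cannot be dropped: against adaptive sets, regret $\Omega(K^{1/4}\sqrt{dT})$ is unavoidable for $2\le K\le d$ and $T\ge d^2$ (Jin, 2026). Our constants are large, and we have not tested the algorithm empirically.

## References

- Abbasi-Yadkori, Pál, Szepesvári (2011). Improved algorithms for linear stochastic bandits. NeurIPS.
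- Abeille, Faury, Calauzènes (2021). Instance-wise minimax-optimal algorithms for logistic bandits. AISTATS.
- Auer (2002). Using confidence bounds for exploitation-exploration trade-offs. JMLR.
- Bae, Lee (2026). Logistic bandits with $\tilde O(\sqrt{dT})$ regret without context diversity assumptions. arXiv:2604.22161.
- Bubeck, Cesa-Bianchi, Kakade (2012). Towards minimax policies for online linear optimization with bandit feedback. COLT.
- Chu, Li, Reyzin, Schapire (2011). Contextual bandits with linear payoff functions. AISTATS.
- Foster, Rakhlin (2020). Beyond UCB: optimal and efficient contextual bandits with regression oracles. ICML.
- Gopalan (2026). Efficient randomized sampling for linear bandits with optimal minimax regret. arXiv:2612.40460.
- Hanna, Yang, Fragouli (2023). Contexts can be cheap. COLT; arXiv:2211.05632.
- Ito (2024). On the minimax regret for contextual linear bandits and multi-armed bandits with expert advice. NeurIPS.
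- Jin (2026). Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170.
- Lee, Yun, Jun (2024). A unified confidence sequence for generalized linear models, with applications to bandits. NeurIPS.
- Li, Lu, Zhou (2017). Provably optimal algorithms for generalized linear contextual bandits. ICML.
- Li, Wang, Zhou (2019). Nearly minimax-optimal regret for linearly parameterized bandits. COLT; arXiv:1904.00242.
- Sawarni, Das, Barman, Sinha (2024). Generalized linear bandits with limited adaptivity. NeurIPS.
- Simchi-Levi, Xu (2022). Bypassing the monster. Mathematics of Operations Research.
- Vaswani, Mehrabian, Durand, Kveton (2020). Old dog learns new tricks: randomized UCB for bandit problems. AISTATS; arXiv:1910.04928.
- Wang (2026). Arm elimination is optimal for linear bandits. arXiv:2612.23457.
- Zhang (2022). Feel-Good Thompson sampling for contextual bandits and reinforcement learning. SIAM J. Math. Data Sci.
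- Zhang, Xu, Zhao, Sugiyama (2025). Generalized linear bandits: almost optimal regret with one-pass update. NeurIPS; arXiv:2507.11847.

## Appendix A: A regret bound for the general meta-algorithm

Let $\mathcal E$ be a $\sigma$-field that determines the arm sets, the regularizers, and weights $\omega_t\ge0$. We generate $Y_t$ as a function of $\mathcal E$, $X_t$ and a uniform random variable $U_t$. The variables $J_t,Z_t,U_t$ for $t\ge1$ are mutually independent and independent of $\mathcal E$.

All layers compute their estimates by the same rule. This rule uses the layer's own observations and $\mathcal E$-measurable information available before round $t$. Define
$$
\mathcal G_j=\sigma\big(\mathcal E,\ (J_t,\,Z_t,\,U_t\mathbf 1\{J_t>j\})_{t\ge1}\big),\qquad
\Delta_A(x)=\max_{x'\in A}\langle x'-x,\theta^\star\rangle.
$$

**Theorem 3 (Generic regret bound).** *Assume (2), and assume that $\|x\|_{\Lambda_t^{-1}}\le1$ for all $x\in\mathcal A_t$.*

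*(a) Let $B$ be a finite set of rounds such that $\mathbf E\sum_{t\in B:J_t=j}\|X_t\|_{j,t}^2\le Q$ for every $j$. Then*
$$
\mathbf E\sum_{t\in B}\omega_t\Delta_{\mathcal A_t}(X_t)\le29\Big(Q\,\mathbf EZ^2\sum_{t\in B}\mathbf E\omega_t^2\Big)^{1/2}.
$$

*(b) Suppose that $\Lambda_t$ is a fixed matrix. Suppose also that the pairs $(\mathcal A_t,\omega_t)$ are identically distributed, each independent of the earlier rounds. Then*
$$
\mathbf E\sum_{t\le T}\omega_t\Delta_{\mathcal A_t}(X_t)\le384\sqrt{dT\,\mathbf EZ^2\,\mathbf E\omega_1^2}.
$$

We use the elliptical potential inequality in the following form. If the regularizer is fixed and $s\le n$, then
$$
\sum_{\substack{s\le t\le n\\J_t=j}}\|X_t\|_{j,t}^2
\le\log_2\frac{\det M_{j,n+1}}{\det M_{j,s}}
\le d\log_2\Big(1+\frac1d\sum_{\substack{s\le t\le n\\J_t=j}}\|X_t\|_{j,s}^2\Big).\tag{4}
$$
For the first step, each update multiplies the determinant by $1+\|X_t\|_{j,t}^2$, and $y\le\log_2(1+y)$ on $[0,1]$. The second step is the AM–GM inequality for the eigenvalues of $M_{j,s}^{-1}M_{j,n+1}$.

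For a compact set $A$ and $z\ge0$, let $x_{j,t}(A,z)$ be the arm that (1) would select in round $t$ with layer $j$, set $A$ and multiplier $z$. Define
$$
\begin{aligned}
w_{j,t}(A,z)&=\|x_{j,t}(A,z)\|_{j,t},\\
\varepsilon_{j,t}(A)&=\max_{x\in A}\big\{|\langle x,\hat\theta_{j,t}-\theta^\star\rangle|-\tfrac12\Delta_A(x)\big\}\ \ge0,\\
u_{j,t}(A,z)&=w_{j,t}(A,z)+\varepsilon_{j+1,t}(A)/b.
\end{aligned}
$$
When the arguments are omitted, they are $A=\mathcal A_t$ and $z=Z_t$. None of these quantities depends on $J_t$.

**Lemma 1.** *The arms of layers $i\ge j$ and the rewards of layers $i>j$ are $\mathcal G_j$-measurable. Given $\mathcal G_j$, the variables $U_t$ with $J_t=j$ are i.i.d. uniform.*

**Lemma 2.** *The function $z\mapsto w_{j,t}(A,z)$ is nondecreasing. For all $x\in A$ and $z\ge0$,*
$$
z\|x\|_{j,t}\le\tfrac32\Delta_A(x)+z\,w_{j,t}(A,z)+2\varepsilon_{j+1,t}(A),\tag{5}
$$
$$
\Delta_A(x_{j,t}(A,z))\le2z\,w_{j,t}(A,z)+4\varepsilon_{j+1,t}(A).\tag{6}
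$$

**Lemma 3.** *Under the hypotheses of Theorem 3(a), we have $\sum_{t\in B}\mathbf Eu_{j,t}^2\le36\cdot2^jQ$ for every $j$.*

We derive the theorem first and then prove the lemmas.

*Proof of Theorem 3.* **(a)** For $z\ge2b$, inequality (6) gives
$$
\Delta_A(x_{j,t}(A,z))\le2z\,u_{j,t}(A,z).\tag{7}
$$
Average over $J_t$, and apply the Cauchy–Schwarz inequality and Lemma 3. Since $Z_t$ is independent of $\omega_t$,
$$
\mathbf E\sum_{t\in B}\omega_t\Delta_{\mathcal A_t}(X_t)
\le2\sum_{j\ge1}2^{-j}\sum_{t\in B}\mathbf E[\omega_tZ_tu_{j,t}]
\le12\Big(Q\,\mathbf EZ^2\sum_{t\in B}\mathbf E\omega_t^2\Big)^{1/2}\sum_{j\ge1}2^{-j/2}.
$$
The constant is $12/(\sqrt2-1)<29$.

**(b)** We show that (a) applies with $Q=15d$ on every block $B_k=\{2^k,\dots,2^{k+1}-1\}$. Let
$$
q_{j,k}=\frac1d\,\mathbf E\sum_{t\in B_k:\,J_t=j}\|X_t\|_{j,t}^2,\qquad q=\sup_{j\ge1,\ 0\le k\le\log_2T}q_{j,k}.
$$
All widths are at most 1, so $q$ is finite and $q_{j,0}\le1$. Lemma 3 applies to each of these blocks with $Q=dq$.

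Fix $j\ge1$ and $1\le k\le\log_2T$. By Lemma 3, there is a deterministic round $s\in B_{k-1}$ with
$$
2^{-j}\,\mathbf Eu_{j,s}^2\le36dq/2^{k-1}.
$$
Let $n=2^{k+1}-1$, and consider a round $t\in[s,n]$ with $J_t=j$. Apply (5) *in round $s$*, with $A=\mathcal A_t$, $z=Z_t$ and $x=X_t$. Then bound $\Delta_{\mathcal A_t}(X_t)$ by (7). Since $Z_t\ge2b$, this gives
$$
\|X_t\|_{j,s}\le u_{j,s}(\mathcal A_t,Z_t)+3u_{j,t}.
$$

The pair $(\mathcal A_t,Z_t)$ is independent of the rounds before $s$ and has the same law as $(\mathcal A_s,Z_s)$. So $u_{j,s}(\mathcal A_t,Z_t)$ has the same law as $u_{j,s}$. Both terms on the right are independent of $J_t$. Using $(y+3y')^2\le4y^2+12y'^2$ and $n-s+1\le3\cdot2^{k-1}$, we get
$$
\begin{aligned}
\mathbf E\sum_{\substack{s\le t\le n\\J_t=j}}\|X_t\|_{j,s}^2
&\le2^{-j}\sum_{t=s}^n\big(4\mathbf Eu_{j,s}^2+12\mathbf Eu_{j,t}^2\big)\\
&\le(4\cdot3+12\cdot2)\,36dq=1296\,dq.
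\end{aligned}
$$
By (4) and Jensen's inequality, $q_{j,k}\le\log_2(1+1296q)$. Taking the supremum,
$$
q\le\max\{1,\ \log_2(1+1296q)\},
$$
which forces $q\le15$.

Now sum (a) over the blocks with $k\le\log_2T$. We have $\sum_k2^{k/2}\le(2+\sqrt2)\sqrt T$, and $29\sqrt{15}\,(2+\sqrt2)<384$. ∎

*Proof of Lemma 1.* We use induction on $t$. If $J_t=i\ge j$, then $X_t$ is determined by $\mathcal E$, $Z_t$, the earlier arms of layer $i$, and the earlier observations of layer $i+1$. These are all $\mathcal G_j$-measurable. If $i>j$, then $U_t$ is also $\mathcal G_j$-measurable, and hence so is $Y_t$. The last claim holds because the $U_t$ are i.i.d. and independent of $\mathcal E$ and $(J_t,Z_t)_{t\ge1}$. ∎

*Proof of Lemma 2.* Adding the optimality inequalities for two multipliers $z<z'$ gives
$$
(z'-z)\big(w_{j,t}(A,z')-w_{j,t}(A,z)\big)\ge0,
$$
which proves monotonicity.

Write $\hat\theta=\hat\theta_{j+1,t}$, $\varepsilon=\varepsilon_{j+1,t}(A)$ and $\mu^\star=\max_{x\in A}\langle x,\theta^\star\rangle$. By the definition of $\varepsilon$, every $x\in A$ satisfies
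$$
\mu^\star-\tfrac32\Delta_A(x)-\varepsilon\le\langle x,\hat\theta\rangle\le\mu^\star-\tfrac12\Delta_A(x)+\varepsilon.
$$
In particular, $\max_{x\in A}\langle x,\hat\theta\rangle$ is within $\varepsilon$ of $\mu^\star$. So the estimated gap $\hat\Delta(x)=\max_{x'\in A}\langle x'-x,\hat\theta\rangle$ satisfies
$$
\tfrac12\Delta_A(x)-2\varepsilon\le\hat\Delta(x)\le\tfrac32\Delta_A(x)+2\varepsilon.
$$
Since $\bar x=x_{j,t}(A,z)$ maximizes the index,
$$
z\|x\|_{j,t}-\hat\Delta(x)\le z\,w_{j,t}(A,z)-\hat\Delta(\bar x)\qquad\text{for all }x\in A.
$$
Dropping the term $\hat\Delta(\bar x)\ge0$ gives (5). Choosing $x$ with $\hat\Delta(x)=0$ gives $\hat\Delta(\bar x)\le z\,w_{j,t}(A,z)$, and (6) follows. ∎

*Proof of Lemma 3.* Let $D_{j,t}=\xi_{j,t}\,w_{j,t}(\mathcal A_t,4\xi_{j,t})$. By (5) with $z=4\xi_{j,t}$, every $x\in\mathcal A_t$ satisfies
$$
|\langle x,\hat\theta_{j,t}-\theta^\star\rangle|\le\xi_{j,t}\|x\|_{j,t}\le\tfrac38\Delta_{\mathcal A_t}(x)+D_{j,t}+\tfrac12\varepsilon_{j+1,t}.
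$$
Thus $\varepsilon_{j,t}\le D_{j,t}+\frac12\varepsilon_{j+1,t}$. In round $t$, all but finitely many layers are empty, and the empty layers share one estimate. So $\varepsilon_{j,t}$ is bounded in $j$, and iterating gives
$$
\varepsilon_{j+1,t}\le\sum_{i\ge0}2^{-i}D_{j+1+i,t}.\tag{8}
$$

By Lemmas 1 and 2, the function $f(z)=w_{j,t}(\mathcal A_t,z)^2$ is $\mathcal G_j$-measurable, nonnegative and nondecreasing. Its superlevel sets are therefore half-lines. Condition (2) covers open half-lines, and it extends to closed ones by taking limits. Integrating over the levels of $f$ yields
$$
\mathbf E[D_{j,t}^2\mid\mathcal G_j]=\mathbf E[\xi_{j,t}^2f(4\xi_{j,t})\mid\mathcal G_j]\le b^2\int f(z)\,\mathbf P(Z\in dz).
$$
The multiplier $Z_t$ is independent of $f$, so $\mathbf ED_{j,t}^2\le b^2\,\mathbf Ew_{j,t}^2$.

The layer $J_t$ is independent of $w_{j,t}$, so the hypothesis says that $\sum_{t\in B}\mathbf Ew_{j,t}^2\le2^jQ$ for all $j$. Minkowski's inequality and (8) now give
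$$
\Big(\sum_{t\in B}\mathbf Eu_{j,t}^2\Big)^{1/2}\le\sqrt{2^jQ}\,\Big(1+\sum_{i\ge0}2^{-i}2^{(i+1)/2}\Big)=(3+2\sqrt2)\sqrt{2^jQ}\le6\sqrt{2^jQ}.\qquad∎
$$

## Appendix B: Regret bounds for generalized linear bandits

In this appendix, $C$ denotes a universal constant that may change from line to line, and $X_t$ denotes the arm before rescaling. The pilot rounds and their arms are determined by the arm sets alone. We generate the pilot rewards from separate randomness and include them in $\mathcal E$.

**Lemma 4.** *With probability at least $1-1/T$, we have $\|\tilde\theta_t-\theta^\star\|_{V_t}^2\le\beta$ for all $t\le T$.*

Call a pilot estimate *accurate* if it satisfies this inequality. If $\tilde\theta_{\tau(t)}$ is accurate, then $\|\tilde\theta_{\tau(t)}-\theta^\star\|_{\Lambda_t}\le\sqrt\ell$. In a non-pilot round, it follows that
$$
|\langle x,\tilde\theta_{\tau(t)}-\theta^\star\rangle|\le\rho\sqrt\ell\le1\qquad\text{for all }x\in\mathcal A_t.
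$$
So the optimal arms survive the pruning, and every surviving arm has $\langle x,\theta^\star\rangle\in I_t$. Also, $|g''|\le g'$ implies that
$$
e^{-2}h_t\le g_t'\le e^2h_t\ \text{ on }\mathbb R,\qquad g_t'\text{ is }e^2h_t\text{-Lipschitz}.\tag{9}
$$

**Lemma 5.** *Suppose the pilot estimates used in round $t$ and in the rounds stored in layer $j$ are accurate. Then $\mathbf E[\xi_{j,t}^6\mid\mathcal G_j]\le(C_0\sqrt\ell)^6$ for a universal constant $C_0$.*

*Proof of Theorem 2.* A round costs at most 1. By Lemma 4, inaccurate pilot estimates therefore contribute at most 1 to the regret.

*Pilot rounds.* Let $\gamma=\ell^2/(\beta d^2)\le1$. Round $t$ is a pilot round exactly when $\max_{x\in\mathcal A_t}\|x\|^2_{V_{\tau(t)}^{-1}}>\gamma$. Call it *wide* if the same inequality holds with $V_t$ in place of $V_{\tau(t)}$.

A wide round is a pilot round, and it multiplies $\det V_t$ by at least $1+\gamma$. The number of wide rounds is therefore at most
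$$
n_0=\gamma^{-1}d\log_2(1+S^2T/d)\le C\kappa d^4\ell^{-2}L^2.
$$
In the online variant, every pilot round is wide.

In the restarted variant, let $p_t$ be the probability that round $t$ is wide. The sets are i.i.d. and $V_t$ is nondecreasing, so $p_t$ is nonincreasing. Round $t$ is a pilot round with probability $p_{\tau(t)}\le p_{\lceil t/2\rceil}$. The expected number of pilot rounds is thus at most $2n_0$.

*Other rounds.* When the pilot estimates are accurate, Lemma 5 gives
$$
\mathbf E\big[\xi_{j,t}^2\mathbf 1\{4\xi_{j,t}>z\}\mid\mathcal G_j\big]\le\min\{b^2,\ b^6(4/z)^4\}=b^2\,\mathbf P(Z>z).
$$
Since $Z\ge4b$, condition (2) holds. We also have $\mathbf EZ^2=32b^2\le C\ell$, and the rescaled arms have $\Lambda_t^{-1}$-norm at most $\rho\le1$.

Set $\omega_t=\sqrt{h_t}$ in non-pilot rounds and $\omega_t=0$ in pilot rounds. By (9), the regret of a non-pilot round is at most $e^2\omega_t$ times the linear gap in the rescaled set. Again by (9),
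$$
\omega_t^2\le e^2g'\Big(\max_{x\in\mathcal A_t}\langle x,\theta^\star\rangle\Big).
$$

For (a), condition on $\mathcal E$, on the event of Lemma 4. The first inequality in (4) remains valid because $\Lambda_t$ is nondecreasing. By AM–GM,
$$
\frac{\det M_{j,T+1}}{\det\Lambda_{T+1}}\le(1+T/d)^d,\qquad \frac{\det\Lambda_{T+1}}{\det\Lambda_1}\le(1+S^2T/d)^d.
$$
So Theorem 3(a) applies with $Q=6dL$. Averaging over $\mathcal E$ with Jensen's inequality gives the term $C\sqrt{\nu\ell dTL}$.

For (b), condition on the rounds before a restart at time $2^k$, on the event that $\tilde\theta_{2^k}$ is accurate. Until the next restart, the regularizer is fixed, and the sets and weights given to the meta-algorithm are i.i.d. Theorem 3(b) bounds the regret of the non-pilot rounds in this period by $C\sqrt{\nu\ell d\,2^k}$. Summing over $k\le\log_2T$ completes the proof. ∎

*Proof of Lemma 4.* This is a standard likelihood and covering argument. Let $\mathcal L_s(\theta)=\psi(\langle X_s,\theta\rangle)-Y_s\langle X_s,\theta\rangle$, which is 1-Lipschitz in $\theta$. Fix $\theta$ with $\|\theta\|\le S$, and write $z=\langle X_s,\theta\rangle$ and $z^\star=\langle X_s,\theta^\star\rangle$. Given the past and $X_s$,
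$$
\mathbf E\,e^{-(\mathcal L_s(\theta)-\mathcal L_s(\theta^\star))/2}
=\exp\Big(\psi\big(\tfrac{z+z^\star}2\big)-\tfrac{\psi(z)+\psi(z^\star)}2\Big)\le e^{-(z-z^\star)^2/(8\kappa)}.
$$
Take a $1/T$-net of the ball with at most $(3ST)^d$ points. By Ville's inequality and a union bound, with probability at least $1-1/T$, all net points $\theta$ and all $t$ satisfy
$$
\frac1{8\kappa}\sum_s\langle X_s,\theta-\theta^\star\rangle^2\le\frac12\sum_s\big(\mathcal L_s(\theta)-\mathcal L_s(\theta^\star)\big)+2dL,
$$
where $s$ ranges over the pilot rounds before $t$.

At the net point $\theta$ nearest to $\tilde\theta_t$, the sum on the right is at most 1. Hence $\sum_s\langle X_s,\theta-\theta^\star\rangle^2\le20\kappa dL$. Moving from $\theta$ to $\tilde\theta_t$ and adding the regularizer gives
$$
\|\tilde\theta_t-\theta^\star\|_{V_t}^2\le40\kappa dL+2+4\le\beta.\qquad∎
$$

*Proof of Lemma 5.* We expand the estimator around $\theta^\star$, as in Li et al. (2017). Condition on $\mathcal G_j$ and write
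$$
\Lambda=\Lambda_t,\quad v=\hat\theta_{j,t}-\theta^\star,\quad z_s=\langle X_s,\theta^\star\rangle\in I_s,\quad \eta_s=Y_s-g(z_s),
$$
$$
M=M_{j,t}=\Lambda+\sum_sh_sX_sX_s^{\mathsf T},\qquad H=\Lambda+\sum_sg'(z_s)X_sX_s^{\mathsf T}.
$$
By (9), $e^{-2}M\preceq H\preceq e^2M$. Since $H\succeq\Lambda\succeq\Lambda_s$, we also have $\|X_s\|_{H^{-1}}\le\rho$.

Let $W=\sum_s\eta_sX_s$. Equation (3) reads
$$
\sum_s\big(g_s(z_s+\langle X_s,v\rangle)-g_s(z_s)\big)X_s+\Lambda v=W+\Lambda(\tilde\theta_{\tau(t)}-\theta^\star).
$$
Taking the inner product with $v$ and using (9) gives $\|v\|_M\le C(\|W\|_{H^{-1}}+\sqrt\ell)$.

By Taylor's theorem and (9), the left side of the equation is $Hv+\sum_sa_sX_s$, where
$$
\sum_s|a_s|\le C\sum_sh_s\langle X_s,v\rangle^2\le C\|v\|_M^2.
$$
Solving for $v$ and taking inner products with the arms, we obtain
$$
\xi_{j,t}\le C\big(\zeta+\sqrt\ell+\rho\|W\|_{H^{-1}}^2+\rho\ell\big),\qquad
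\zeta=\sup_{x\in\mathcal A_t}\frac{|x^{\mathsf T}H^{-1}W|}{\|x\|_{H^{-1}}}.\tag{10}
$$
Here we used that pruning and rescaling the arms cannot increase $\xi_{j,t}$.

Fix $x$ with $\|x\|_{H^{-1}}=1$. By Lemma 1, $x^{\mathsf T}H^{-1}W$ is a sum of independent centered terms. Each term is bounded by $\rho$, and their total variance is at most 1. Bernstein's inequality gives
$$
\mathbf P\big(|x^{\mathsf T}H^{-1}W|>\sqrt{2y}+\rho y\big)\le2e^{-y}\qquad\text{for }y\ge0.
$$
In each of the $N$ subspaces covering $\mathcal A_t$, take a $1/2$-net of the unit sphere of $\|\cdot\|_{H^{-1}}$. These nets have at most $N5^r\le5^\ell$ points in total, and $\zeta$ is at most twice the maximum over them. The same argument in $\mathbb R^d$ bounds $\|W\|_{H^{-1}}$ using $5^d$ points.

A union bound and integration of the tails give
$$
(\mathbf E\zeta^6)^{1/6}\le C(\sqrt\ell+\rho\ell),\qquad
\big(\mathbf E\|W\|_{H^{-1}}^{12}\big)^{1/12}\le C(\sqrt d+\rho d)\le C\sqrt d.
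$$
Since $\rho\ell\le\rho d=\sqrt\ell$, substituting into (10) proves the lemma. ∎

## Appendix C: A lower bound for i.i.d. arm sets

The following bound is not new; see Ito (2024) for bounds of this type. We include the standard hypercube argument so that the normalization agrees with Theorem 1.

**Proposition 1.** *Let $K\ge2$, $T\ge d^2$ and $k=\min\{d,\lfloor\log_2K\rfloor\}$. For every algorithm, there is an instance with i.i.d. sets of at most $K$ arms and standard Gaussian noise on which $R(T)\ge\sqrt{kdT/32}$.*

*Proof.* Form $m=\lfloor d/k\rfloor$ disjoint groups of $k$ coordinates, so that $mk\ge d/2$. In each round, pick a group uniformly at random and offer the arms $\{\pm k^{-1/2}\}^k$ supported on it. Draw $\theta^\star$ uniformly from $\{\pm\delta\}^{mk}$, padded with zeros, where $\delta^2=mk/(4T)$. Then $\|\theta^\star\|\le1$.

Flipping one coordinate of $\theta^\star$ changes the law of the interaction by a Kullback–Leibler divergence of $2T\delta^2/(mk)=1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$.

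The current group is independent of the past. So each of the $k$ signs of $X_t$ is wrong with probability at least $1/4$, and each wrong sign costs $2\delta/\sqrt k$. The regret averaged over $\theta^\star$ is therefore at least $T\delta\sqrt k/2\ge\sqrt{kdT/32}$. ∎
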